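# Tensor robust principal component analysis via the nuclear over Frobenius norm: a corrected recovery guarantee with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the splitting of a tensor into a low-rank part and a sparse part by minimizing the ratio of the tensor nuclear norm to the Frobenius norm (TNF) plus an $\ell_1$ penalty. The main theorem of Zheng, Lou, Tian and Wang asserts that, under incoherence conditions, the true pair is a local minimizer with high probability. That theorem cannot be proved at its stated strength, because it is false. For every weight in the stated interval, its conclusion fails as soon as one entry is corrupted. We prove a corrected theorem with the same random model and probability bound, a different interval for the weight, and a square root in the sparsity condition. Examples show that both changes are needed. The proof uses no dual certificate and no matrix concentration inequality. It rests on Hoeffding's inequality, a net, and repeated halving of the index set.

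## 1 Introduction

Color images and videos are naturally stored as third-order tensors, and they are often close to low rank apart from some grossly wrong entries. Tensor robust principal component analysis (TRPCA) seeks to recover a low-rank tensor $\mathcal L_0$ and a sparse tensor $\mathcal E_0$ from their sum. Here rank means the tubal rank attached to the tensor singular value decomposition (t-SVD) of Kilmer and Martin [8].

For matrices, Candès et al. [1] proved exact recovery by minimizing the nuclear norm plus a multiple of the $\ell_1$ norm. Ganesh et al. [3] allowed dense errors with random signs. Lu et al. [10] and Jiang and Ng [7] obtained analogues for the tensor nuclear norm (TNN). These proofs construct a dual certificate with the golfing scheme of Gross [5].

Zheng et al. [14] introduced the TNF ratio as a scale-invariant substitute for the tubal rank, and applied it to TRPCA in [15]. Their main result, [15, Theorem 1], states that $(\mathcal L_0,\mathcal E_0)$ is a local minimizer of the resulting model. The argument combines a certificate criterion, a golfing construction, and five imported concentration lemmas.

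We show that this statement is false, and we prove a corrected one directly. The whole probabilistic content is one lower bound for $\|\mathcal E_0-\mathcal Z\|_1-\|\mathcal E_0\|_1$, valid for all perturbations $\mathcal Z$ at once (Lemma 3).

The tools have a history. Halving a set of coordinates at random, and removing the absolute values from the resulting sum of signs, is Talagrand's method for embedding subspaces of $L_1$ [12]. Cohen and Peng [2] gave an elementary version that bounds the entries of a projected sign vector, as we do. Our Lemma 2 is a tail form of the contraction principle [9, Theorem 4.12] for the absolute value. It also follows from Pajor's version of the Sauer–Shelah lemma [11], and we claim no novelty for it. In robust PCA, the closest work we know is by Gong, Lai and Ma [4]. For a factorized matrix model, they use generic chaining to bound the $\ell_1$ mass on the corrupted entries uniformly over the tangent space. Our addition is a nuclear norm term that extends an estimate of this kind from the tangent space to all perturbations, which makes the certificate unnecessary.

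Our contributions are the following.

- We prove that the conclusion of [15, Theorem 1] holds exactly when $\mathcal E_0=0$.
- We give a short, self-contained proof of a corrected guarantee, which also covers the convex TNN model.
- We show by examples that changing the weight alone cannot repair the original statement.

Section 2 states the model and the two theorems. Section 3 treats the convex variant, Sect. 4 gives the examples, and Sect. 5 concludes. The proofs are in the appendices, and the corrected guarantee needs only Appendices A and C.

## 2 TNF-based TRPCA model and recovery guarantee

### 2.1 Notations and preliminary

Tensors lie in $\mathbb R^{n_1\times n_2\times n_3}$ unless stated otherwise. Put
$$n_{(1)}=\max(n_1,n_2),\quad n_{(2)}=\min(n_1,n_2),\quad N=n_1n_2n_3,\quad D=n_{(1)}n_3,$$
and assume $D\ge2$. We write $a=(i,j,k)$ for an index and $\mathbf e_a$ for the corresponding unit tensor. For a set $\Gamma$ of indices, $\mathcal P_\Gamma$ sets the entries outside $\Gamma$ to zero. The inner product and the norms $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ are entrywise.

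If $\mathcal A$ has frontal slices $\mathbf A^{(k)}$, its Fourier slices are $\overline{\mathbf A}^{(l)}=\sum_k\omega^{(k-1)(l-1)}\mathbf A^{(k)}$, where $\omega=\exp(-2\pi\sqrt{-1}/n_3)$. The t-product $*$ and the conjugate transpose act on each Fourier slice as the usual matrix operations. The nuclear and spectral norms are
$$\|\mathcal A\|_*=\frac1{n_3}\sum_{l=1}^{n_3}\|\overline{\mathbf A}^{(l)}\|_*,\qquad \|\mathcal A\|=\max_l\|\overline{\mathbf A}^{(l)}\|.$$
The tubal rank $\operatorname{rank}_t(\mathcal A)$ is the largest rank of a Fourier slice.

Throughout, $\mathcal L_0\ne0$ is fixed, with tubal rank $r$ and skinny t-SVD $\mathcal L_0=\mathcal U*\mathcal S*\mathcal V^*$. Thus each Fourier slice of $\mathcal U$ and $\mathcal V$ has $r$ orthonormal columns, and each Fourier slice of $\mathcal S$ is diagonal and nonnegative.

### 2.2 TNF-based TRPCA model

Given $\mathcal X=\mathcal L_0+\mathcal E_0$ and $\lambda>0$, the model of [15] is
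$$\min_{\mathcal L,\mathcal E}\ \frac{\|\mathcal L\|_*}{\|\mathcal L\|_F}+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad\mathcal X=\mathcal L+\mathcal E.\tag{1}$$
Let $\Omega$ be the support of $\mathcal E_0$, and write
$$|\Omega|=m=2\gamma N,\qquad p=1-2\gamma,\qquad \tau=\lambda\|\mathcal L_0\|_F.$$
In the *random model* of [15], $\Omega$ is uniform among the sets of size $m$. Given $\Omega$, the signs of the nonzero entries are independent and symmetric. Their magnitudes are arbitrary.

### 2.3 Recovery guarantee

Let $\vec e_i$ denote the tensor column with a one in position $(i,1,1)$ and zeros elsewhere.

**Definition 1 (tensor incoherence conditions [10]).** The tensor $\mathcal L_0$ is incoherent with parameter $\mu$ if, for all $i$ and $j$,
$$\|\mathcal U^**\vec e_i\|_F^2\le\frac{\mu r}{n_1n_3},\qquad\|\mathcal V^**\vec e_j\|_F^2\le\frac{\mu r}{n_2n_3},\qquad\|\mathcal U*\mathcal V^*\|_\infty^2\le\frac{\mu r}{n_1n_2n_3^2}.\tag{2}$$

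**Claim ([15, Theorem 1]).** Assume (2), the random model, sufficiently large dimensions, and
$$r\le\min\Big(n_{(2)},\frac{c_rn_{(2)}n_3}{\mu\log^2D}\Big),\qquad\gamma\le\frac12-\frac{c_\gamma\mu r\log D}{n_{(2)}n_3}.\tag{3}$$
Let
$$\max\left(\frac{2\sqrt{6r}\,Nn_3}{Nn_3\sqrt p\,\|\mathcal L_0\|_F-2\sqrt6},\sqrt{\frac{\log D}{Dn_3}}\right)\le\lambda\le\left(\frac14\sqrt{\frac{n_{(1)}}{2\mu r}}-\sqrt{rn_3}\right)N\sqrt{n_3}.\tag{4}$$
Then, for some $c_0>0$, the pair $(\mathcal L_0,\mathcal E_0)$ is a local minimizer of (1) with probability at least $1-2D^{-c_0}$.

As specified in [15], "sufficiently large" includes positivity of the first denominator in (4). Our first result decides the Claim, without any randomness.

**Theorem 1.**

(i) *If $\mathcal E_0\ne0$ and $(\mathcal L_0,\mathcal E_0)$ is a local minimizer of (1), then*
$$\lambda\|\mathcal L_0\|_F\le\min\Big(1+\sqrt r,\ \sqrt{2/(\gamma D)}\Big).\tag{5}$$

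(ii) *If $\lambda$ satisfies (4) and the first denominator there is positive, then $(\mathcal L_0,\mathcal E_0)$ is a local minimizer if and only if $\mathcal E_0=0$.*

The hypotheses of the Claim can be met with $\mathcal E_0\ne0$ (Sect. 4), so the Claim is false.

**Remark 1.** The certificate construction in [15] requires $\tau$ times an upper bound for $\|\operatorname{sgn}(\mathcal E_0)\|$ to be at most $1/4$. This norm is at least $1$ when $\mathcal E_0\neq0$, whereas (4) forces $\tau>2\sqrt{6r}$.

To state the corrected guarantee, define
$$\mathcal K=\frac{\|\mathcal L_0\|_*}{\|\mathcal L_0\|_F^2}\,\mathcal L_0,\qquad\mathcal G=\mathcal U*\mathcal V^*-\mathcal K.\tag{6}$$
Since $\langle\mathcal U*\mathcal V^*,\mathcal L_0\rangle=\|\mathcal L_0\|_*$, these are the components of $\mathcal U*\mathcal V^*$ parallel and orthogonal to $\mathcal L_0$. In particular, both have Frobenius norm at most $\sqrt r$.

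**Theorem 2.** *Fix any $c_0>0$ and put $\eta=(c_0+3)\log D$. Assume the first two conditions in (2), the random model, and*
$$\gamma\le\frac12-16\sqrt{\frac{\mu r\eta}{n_{(2)}n_3}}.\tag{7}$$
*Then, with probability at least $1-2D^{-c_0}$, the pair $(\mathcal L_0,\mathcal E_0)$ is a strict local minimizer of (1) for every $\lambda$ with*
$$\frac{8\|\mathcal G\|_\infty}{1-2\gamma}<\lambda\|\mathcal L_0\|_F\le\frac1{18\sqrt{n_3\max(n_{(1)},\eta)}}.\tag{8}$$
*Moreover, $\|\mathcal G\|_\infty\le\mu r^{3/2}/\sqrt N$.*

For fixed $\gamma<1/2$, condition (7) is a rank bound with one logarithm, so it follows from (3) when $D$ is large. Suppose that (7) holds and $\eta\le n_{(1)}$. Then the weight $\lambda=1/(18\sqrt D\,\|\mathcal L_0\|_F)$ satisfies (8) in each of the following cases.

- The rank obeys $144\,\mu r^{3/2}<p\sqrt{n_{(2)}}$. Nothing more is required of $\mathcal L_0$.
- All of (2) holds, $\|\mathcal L_0\|_\infty\le\sqrt{\mu/(Nn_3)}\,\|\mathcal L_0\|_F$, and $\eta>81$. Nothing more is required of the rank, because (6) and (7) give $\|\mathcal G\|_\infty\le2\sqrt{\mu r/(Nn_3)}\le p/(16\sqrt{\eta D})$.

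## 3 A convex variant of the model

The same argument applies to the TNN model
$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\frac{\|\mathcal E\|_1}{18\sqrt D}\quad\text{s.t.}\quad\mathcal X=\mathcal L+\mathcal E.\tag{9}$$

**Corollary 1.** *Assume (2), (7), the random model, and $21\le\eta\le n_{(1)}$. With probability at least $1-2D^{-c_0}$, the pair $(\mathcal L_0,\mathcal E_0)$ is the unique global minimizer of (9).*

The rank bounds in [1, 10] have two logarithms, where (7) has one. Those results use the weight $1/\sqrt D$ and allow fixed signs at small corruption rates, which Corollary 1 does not cover.

## 4 Examples

Fix any $n_3$, however large, and let $n_1=n_2=n$. For an $n\times n$ matrix $\mathbf A$, let $[\mathbf A]$ be the tensor with first frontal slice $\mathbf A$ and all other slices zero. Every Fourier slice of $[\mathbf A]$ equals $\mathbf A$, so $[\mathbf A]$ has the same rank and norms as $\mathbf A$.

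The tensor $\mathcal L_0=[\mathbf 1\mathbf 1^\top]$ has $r=1$ and $\|\mathcal L_0\|_F=n$, and it satisfies (2) with $\mu=n_3^2$. Take $\gamma=1/4$ and let $n\to\infty$ through even integers. Then (3) eventually holds for any fixed $c_r,c_\gamma>0$, the first denominator in (4) is positive, and the ends of (4) tend to $0$ and $\infty$. All hypotheses of the Claim are met, yet by Theorem 1 its conclusion has probability zero.

The next result gives two situations in which no weight works.

**Proposition 1.**

(i) *Let $r\ge4$ be a power of two dividing $n$. There is a tensor $\mathcal L_0$ of tubal rank $r$, satisfying (2) with $\mu=n_3^2$, such that for any $\mathcal E_0$ local minimality forces $\tau\ge r^{3/2}/(4n)$. Hence no $\lambda>0$ works if $\gamma n_3r^3>32n$.*

(ii) *Let $\mathcal L_0=[\mathbf 1\mathbf 1^\top]$, and assume the random model with $0<p\le\frac1{2n_3}\sqrt{(\log n)/n}$. With probability tending to one as $n\to\infty$, the pair $(\mathcal L_0,\mathcal E_0)$ is not a local minimizer for any $\lambda>0$.*

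Both situations are compatible with (3) and with a nonempty interval (4). For the first, take $\gamma=1/4$, $r=4^s$ and $n=32^s$ with $s$ large. For the second, take $p$ of order $n^{-3/4}$.

These examples also measure the accuracy of Theorem 2. For fixed $n_3$, $\mu=n_3^2$ and $\gamma\in(0,1/2)$, it allows $\tau$ between constant multiples of $r^{3/2}/n$ and $1/\sqrt n$. By part (i) and (5), neither order can be improved in general. By part (ii), the order $\sqrt{(\log n)/n}$ that (7) requires of $p$ in rank one is also necessary.

## 5 Conclusions

The recovery theorem of [15] holds only for uncorrupted data. It becomes true when (4) is replaced by (8) and (3) by (7), and it then has an elementary proof. We have not optimized the numerical constants, or the upper end of (8) as $\gamma\to0$. Our results do not concern the algorithms or the convergence theorems of [15].

## Appendix A. Relevant facts on t-SVD

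The facts (10)–(12) are standard [1, 10], and we include their proofs.

**Norms.** Parseval's identity reads $\langle\mathcal A,\mathcal B\rangle=\frac1{n_3}\sum_l\operatorname{Tr}\big((\overline{\mathbf A}^{(l)})^*\overline{\mathbf B}^{(l)}\big)$. Matrix duality in each slice, and Cauchy–Schwarz on the singular values, give
$$|\langle\mathcal A,\mathcal B\rangle|\le\|\mathcal A\|\,\|\mathcal B\|_*,\qquad\|\mathcal A\|_*\le\sqrt{\operatorname{rank}_t(\mathcal A)}\,\|\mathcal A\|_F.\tag{10}$$

**Tangent space.** Define complementary orthogonal projections by
$$\mathcal P_{T^\perp}\mathcal Z=(\mathcal I-\mathcal U*\mathcal U^*)*\mathcal Z*(\mathcal I-\mathcal V*\mathcal V^*),\qquad\mathcal P_T\mathcal Z=\mathcal Z-\mathcal P_{T^\perp}\mathcal Z,$$
where $\mathcal I$ is the identity for the t-product. Fix $a=(i,j,k)$. Let $u_l$ and $v_l$ be the lengths of row $i$ of $\overline{\mathbf U}^{(l)}$ and row $j$ of $\overline{\mathbf V}^{(l)}$. The averages of $u_l^2$ and $v_l^2$ over $l$ are the first two left-hand sides in (2). Each Fourier slice of $\mathbf e_a$ is the $(i,j)$ matrix unit times a scalar of modulus one, so
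$$\|\mathcal P_T\mathbf e_a\|_F^2=\frac1{n_3}\sum_l\big(1-(1-u_l^2)(1-v_l^2)\big)\le\frac{2\mu r}{n_{(2)}n_3}.\tag{11}$$
Summing the first condition in (2) over $i$ also shows that $\mu\ge n_3$.

**Subgradient inequality.** For every $\mathcal Z$,
$$\|\mathcal L_0+\mathcal Z\|_*-\|\mathcal L_0\|_*\ge\langle\mathcal U*\mathcal V^*,\mathcal Z\rangle+\|\mathcal P_{T^\perp}\mathcal Z\|_*.\tag{12}$$
Indeed, let $\mathbf W_l$ be the partial isometry in the polar decomposition of the $l$-th Fourier slice of $\mathcal P_{T^\perp}\mathcal Z$. Its row and column spaces are orthogonal to those of $\overline{\mathbf U}^{(l)}(\overline{\mathbf V}^{(l)})^*$, so the sum of these two matrices has spectral norm one. Pair this sum with the $l$-th Fourier slice of $\mathcal L_0+\mathcal Z$, take real parts, and average over $l$.

**Expansion of the objective.** The feasible pairs are $(\mathcal L_0+\mathcal Z,\mathcal E_0-\mathcal Z)$. Let $F(\mathcal Z)$ be the objective of (1) at such a pair, and put $\Delta(\mathcal Z)=\|\mathcal L_0\|_F\,(F(\mathcal Z)-F(0))$. As $\mathcal Z\to0$,
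$$\frac{\|\mathcal L_0\|_F}{\|\mathcal L_0+\mathcal Z\|_F}=1-\frac{\langle\mathcal L_0,\mathcal Z\rangle}{\|\mathcal L_0\|_F^2}+O(\|\mathcal Z\|_F^2).$$
Multiplying by $\|\mathcal L_0+\mathcal Z\|_*=\|\mathcal L_0\|_*+O(\|\mathcal Z\|_F)$ gives
$$\Delta(\mathcal Z)=\|\mathcal L_0+\mathcal Z\|_*-\|\mathcal L_0\|_*-\langle\mathcal K,\mathcal Z\rangle+\tau\big(\|\mathcal E_0-\mathcal Z\|_1-\|\mathcal E_0\|_1\big)+O(\|\mathcal Z\|_F^2).\tag{13}$$
The implied constant depends only on $\mathcal L_0$.

## Appendix B. Proof of Theorem 1

(i) For a nonempty set $\Lambda\subseteq\Omega$, put $\mathcal W=\mathcal P_\Lambda\operatorname{sgn}(\mathcal E_0)$. For small $t>0$ we have $\|\mathcal E_0-t\mathcal W\|_1=\|\mathcal E_0\|_1-t|\Lambda|$. By (13), the triangle inequality and $\|\mathcal K\|_F\le\sqrt r$,
$$0\le\Delta(t\mathcal W)\le t\big(\|\mathcal W\|_*+\sqrt{r|\Lambda|}-\tau|\Lambda|\big)+O(t^2).$$
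By (10), it follows that $\tau\le\big(\sqrt{\operatorname{rank}_t(\mathcal W)}+\sqrt r\big)/\sqrt{|\Lambda|}$. A singleton $\Lambda$ gives $\tau\le1+\sqrt r$. The choice $\Lambda=\Omega$ gives $\tau\le2\sqrt{n_{(2)}/m}=\sqrt{2/(\gamma D)}$.

(ii) The lower end of (4) gives $\tau>2\sqrt{6r}>1+\sqrt r$, so (i) rules out $\mathcal E_0\ne0$. If $\mathcal E_0=0$, then (12), (13) and $\|\mathcal G\|_\infty\le\sqrt r$ give
$$\Delta(\mathcal Z)\ge(\tau-\sqrt r)\|\mathcal Z\|_1-O(\|\mathcal Z\|_F^2),$$
which is positive for small $\mathcal Z\ne0$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Preliminary definitions and lemmas

We quote two textbook facts.

- *Hoeffding's inequality* [6]. If independent variables $X_a$ take values in intervals of lengths $b_a$, then $\mathbb P\big(\sum_a(X_a-\mathbb EX_a)>t\big)\le\exp(-2t^2/\sum_ab_a^2)$ for $t>0$.
- *Nets* [13, Corollary 4.2.13]. The unit sphere of $\mathbb R^d$ has a $\frac14$-net with at most $9^d$ points.

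Set
$$\alpha=2\sqrt{\frac{\mu r\eta}{n_{(2)}n_3}},\qquad\beta=9\sqrt{n_3\max(n_{(1)},\eta)},\qquad\delta=3D^{-c_0-1},$$
$$R(\mathcal Z)=\alpha\|\mathcal Z\|_1+\beta\|\mathcal P_{T^\perp}\mathcal Z\|_*.$$
Condition (7) says that $p\ge16\alpha$. In the next two lemmas, $\Gamma$ is a fixed set of indices and the $\varepsilon_a$ are independent symmetric signs.

**Lemma 1.** $\ \mathbb P\big(\exists\mathcal Z:\ \sum_{a\in\Gamma}\varepsilon_a\mathcal Z_a>R(\mathcal Z)\big)\le\delta$.

*Proof.* Put $\mathcal M=\sum_{a\in\Gamma}\varepsilon_a\mathbf e_a$. By (10),
$$\langle\mathcal M,\mathcal Z\rangle=\langle\mathcal P_T\mathcal M,\mathcal Z\rangle+\langle\mathcal M,\mathcal P_{T^\perp}\mathcal Z\rangle\le\|\mathcal P_T\mathcal M\|_\infty\|\mathcal Z\|_1+\|\mathcal M\|\,\|\mathcal P_{T^\perp}\mathcal Z\|_*.$$
It therefore suffices that $\|\mathcal P_T\mathcal M\|_\infty\le\alpha$ and $\|\mathcal M\|\le\beta$. For a fixed tensor $\mathcal A$, Hoeffding's inequality gives
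$$\mathbb P(\langle\mathcal M,\mathcal A\rangle>t)\le\exp\big(-t^2/(2\|\mathcal A\|_F^2)\big).$$

Taking $\mathcal A=\pm\mathcal P_T\mathbf e_a$ and using (11), we get $\mathbb P(\|\mathcal P_T\mathcal M\|_\infty>\alpha)\le2Ne^{-\eta}$.

Next choose $\frac14$-nets of the unit spheres of $\mathbb C^{n_1}$ and $\mathbb C^{n_2}$. They give at most $9^{4n_{(1)}}\le e^{9n_{(1)}}$ pairs $(x,y)$. Approximating the top singular vectors by net points shows that $\|\mathcal M\|\le2\max_{l,x,y}\operatorname{Re}(x^*\overline{\mathbf M}^{(l)}y)$. Each of these real parts equals $\langle\mathcal M,\mathcal A\rangle$, where $\mathcal A_{ijk}=\operatorname{Re}(\bar x_iy_j\omega^{(k-1)(l-1)})$ and $\|\mathcal A\|_F^2\le n_3$. Hence
$$\mathbb P(\|\mathcal M\|>\beta)\le n_3\exp\big(9n_{(1)}-\beta^2/(8n_3)\big)\le n_3e^{-\eta}.$$
Finally, $(2N+n_3)e^{-\eta}\le3D^2e^{-\eta}=\delta$. ∎

**Lemma 2.** $\ \mathbb P\big(\exists\mathcal Z:\ \sum_{a\in\Gamma}\varepsilon_a|\mathcal Z_a|>R(\mathcal Z)\big)\le\delta$.

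*Proof.* We remove the absolute values one index at a time and check that the probability never decreases. Lemma 1 then applies.

At index $a$, fix all other signs and move all other terms to the right-hand side, which becomes a function $h(\mathcal Z)$. We must compare the events
$$A=\{\exists\mathcal Z:\ \varepsilon_a|\mathcal Z_a|>h(\mathcal Z)\},\qquad B=\{\exists\mathcal Z:\ \varepsilon_a\mathcal Z_a>h(\mathcal Z)\}.$$
If $A$ holds for $\varepsilon_a=-1$, the same $\mathcal Z$ shows that $B$ holds for both signs. If $A$ holds only for $\varepsilon_a=1$, the same $\mathcal Z$ shows that $B$ holds for at least one sign. So $B$ holds for at least as many values of $\varepsilon_a$ as $A$ does. ∎

### C.2 Proof of recovery guarantee

**Lemma 3.** *Under the hypotheses of Theorem 2, with probability at least $1-2D^{-c_0}$, every $\mathcal Z$ satisfies*
$$\|\mathcal E_0-\mathcal Z\|_1-\|\mathcal E_0\|_1\ge\frac p8\|\mathcal Z\|_1-2\beta\|\mathcal P_{T^\perp}\mathcal Z\|_*.\tag{14}$$

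*Proof.* Choose the integer $J$ with $p/4<2^{-J}\le p/2$, and let $\Gamma_0$ be the set of all indices. Given $\Gamma_j$, draw fresh signs and put $\Gamma_{j+1}=\{a\in\Gamma_j:\varepsilon_a=-1\}$. Apply Lemma 2 conditionally on each $\Gamma_j$. Outside an event of probability at most $J\delta$,
$$\|\mathcal P_{\Gamma_j}\mathcal Z\|_1-2\|\mathcal P_{\Gamma_{j+1}}\mathcal Z\|_1=\sum_{a\in\Gamma_j}\varepsilon_a|\mathcal Z_a|\le R(\mathcal Z)\qquad\text{for all }\mathcal Z\text{ and }0\le j<J.$$
In other words, $\|\mathcal P_{\Gamma_j}\mathcal Z\|_1+R(\mathcal Z)$ keeps at least half of its value at each step. Therefore
$$\|\mathcal P_{\Gamma_J}\mathcal Z\|_1+R(\mathcal Z)\ge\frac p4\|\mathcal Z\|_1\qquad\text{for all }\mathcal Z.\tag{15}$$

The size of $\Gamma_J$ is binomial with mean at most $pN/2$. By Hoeffding's inequality, $|\Gamma_J|\le pN=N-m$ except with probability at most $e^{-p^2N/2}$. When this holds, draw $\Omega$ uniformly among the $m$-sets disjoint from $\Gamma_J$. Otherwise draw it uniformly among all $m$-sets. The construction is invariant under permutations of the indices, so $\Omega$ is uniform, as the random model requires.

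Now draw the signs of $\mathcal E_0$, and apply Lemma 1 conditionally on $\Omega$. Except with probability at most $\delta$, we have $\langle\operatorname{sgn}(\mathcal E_0),\mathcal Z\rangle\le R(\mathcal Z)$ for all $\mathcal Z$. Outside the three exceptional events, (15) and $\Gamma_J\subseteq\Omega^c$ give
$$\|\mathcal E_0-\mathcal Z\|_1-\|\mathcal E_0\|_1\ge\|\mathcal P_{\Omega^c}\mathcal Z\|_1-\langle\operatorname{sgn}(\mathcal E_0),\mathcal Z\rangle\ge\frac p4\|\mathcal Z\|_1-2R(\mathcal Z).$$
This implies (14), because $2\alpha\le p/8$.

It remains to add the probabilities. Since $\mu\ge n_3$ and $\eta\ge1$, condition (7) gives $p\ge32\sqrt{\eta/n_{(2)}}\ge32/D$. Hence $J+1\le2^J<4/p\le D/8$ and $p^2N/2\ge\eta$. The total failure probability is at most $(J+1)\delta+e^{-\eta}\le2D^{-c_0}$. ∎

*Proof of Theorem 2.* Insert (12) and (14) into (13), and use $\langle\mathcal G,\mathcal Z\rangle\ge-\|\mathcal G\|_\infty\|\mathcal Z\|_1$:
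$$\Delta(\mathcal Z)\ge\Big(\frac{\tau p}8-\|\mathcal G\|_\infty\Big)\|\mathcal Z\|_1+(1-2\beta\tau)\|\mathcal P_{T^\perp}\mathcal Z\|_*-O(\|\mathcal Z\|_F^2).$$
By (8), the first coefficient is positive and the second is nonnegative. Since $\|\mathcal Z\|_1\ge\|\mathcal Z\|_F$, we get $\Delta(\mathcal Z)>0$ for all sufficiently small $\mathcal Z\ne0$.

For the last assertion, write $\overline{\mathbf G}^{(l)}=\overline{\mathbf U}^{(l)}\mathbf C_l(\overline{\mathbf V}^{(l)})^*$. Then $\|\mathbf C_l\|\le\|\overline{\mathbf G}^{(l)}\|_F\le\sqrt{n_3r}$. With $u_l,v_l$ as in Appendix A, Fourier inversion and Cauchy–Schwarz give
$$|\mathcal G_a|\le\frac{\sqrt{n_3r}}{n_3}\sum_lu_lv_l\le\sqrt{n_3r}\,\frac{\mu r}{n_3\sqrt{n_1n_2}}=\frac{\mu r^{3/2}}{\sqrt N}.\qquad∎$$

*Proof of Corollary 1.* Here $2\beta=18\sqrt D$. By (12) and (14), any perturbation $\mathcal Z$ increases the objective of (9) by at least
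$$\Big(\frac p{144\sqrt D}-\|\mathcal U*\mathcal V^*\|_\infty\Big)\|\mathcal Z\|_1.$$
Conditions (2) and (7) give $\|\mathcal U*\mathcal V^*\|_\infty\le p/(32\sqrt{\eta D})$, so the coefficient is positive when $\eta\ge21$. ∎

## Appendix D. Proof of Proposition 1

(i) Put $h=r^{-1/2}$ and $d=n/r$. Let $\mathbf H$ be the normalized Sylvester–Hadamard matrix of order $r$. It is symmetric and orthogonal, its entries are $\pm h$, and $\mathbf H_{11}=h$. Let $x$ be the unit vector in the direction of $e_1+\mathbf He_1$, so that $\mathbf Hx=x$ and $x_1^2=(1+h)/2$. Define
$$\mathbf B=\mathbf H+\sqrt r\,xx^\top,\qquad\mathbf Q=d^{-1/2}\,\mathbf I_r\otimes\mathbf 1_d,\qquad\mathcal L_0=[\mathbf Q\mathbf B\mathbf Q^\top].$$

The matrix $\mathbf B=\mathbf H(\mathbf I+\sqrt r\,xx^\top)$ has polar factor $\mathbf H$ and singular values $1+\sqrt r,1,\dots,1$. The matrix $\mathbf Q$ has orthonormal columns and rows of length $\sqrt{r/n}$, and $\mathbf Q\mathbf H\mathbf Q^\top$ has entries $\pm\sqrt r/n$. So (2) holds with $\mu=n_3^2$. Also $\|\mathbf B\|_*=r+\sqrt r$ and $\|\mathbf B\|_F^2=2(r+\sqrt r)$, so $\mathcal K=\mathcal L_0/2$.

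Take $\mathcal W=[\mathbf Qe_1e_1^\top\mathbf Q^\top]$, for which $\|\mathcal W\|_1=d$ and $\|\mathcal L_0+t\mathcal W\|_*=\|\mathbf B+te_1e_1^\top\|_*$. At an invertible matrix the nuclear norm is differentiable, and its gradient is the polar factor. Thus (13) gives
$$\limsup_{t\downarrow0}\frac{\Delta(t\mathcal W)}t\le\mathbf H_{11}-\frac{\mathbf B_{11}}2+\tau d=\frac h2-\frac{\sqrt r+1}4+\tau d\le\tau d-\frac{\sqrt r}4.$$
Local minimality therefore forces $\tau\ge r^{3/2}/(4n)$. This contradicts (5) when $\gamma n_3r^3>32n$.

(ii) In row $i$ of the first frontal slice, let $q_i$ be the number of uncorrupted entries and $s_i$ the sum of the signs of $\mathcal E_0$. There are $pn^2n_3$ uncorrupted entries in all, so at least $n/2$ rows have $q_i\le2pnn_3\le\sqrt{n\log n}$.

Given $\Omega$, the sums $s_i$ in these rows are independent, and each has $n-o(n)$ terms. Stirling's formula gives $\mathbb P(s_i>\sqrt{n\log n}\mid\Omega)=n^{-1/2+o(1)}$, uniformly over these rows and over $\Omega$. Hence, with probability tending to one, some row has $s_i>q_i$.

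Add a small $t>0$ to every entry of that row of $\mathcal L_0$, and subtract it from the same entries of $\mathcal E_0$. The first slice of the low-rank part still has rank one, so the TNF term stays equal to $1$. The $\ell_1$ term changes by $\lambda t(q_i-s_i)$, which is negative for every $\lambda>0$. ∎
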